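# Worst-Case Convergence Rates of a Semismooth Newton Method for Smoothed L¹ Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason and Jin proved that their semismooth Newton method for Huber-smoothed nonlinear $L^1$ fitting converges locally superlinearly, but gave no rate. We derive a rate that holds for all data. We assume a fixed smoothing parameter, a forward operator with compact first and Lipschitz second derivative, and a weaker second-order condition than theirs. The quotients of consecutive errors are then locally weakly majorized by a multiple of the squared singular values of the linearized operator. For three elliptic identification problems they are therefore summable, and $n$ steps reduce the error at least by the factor $(C/n)^n$. Examples show that summability is best possible. With an Armijo search and the original second-order condition, the bound holds for large $n$ with a neighborhood and constants independent of the data. Finally, consider linear operators in a Schatten ball of exponent at least two. Up to an absolute factor per step, no deterministic method based on weighted least squares solves has a better worst-case rate on this class.

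**Key words.** semismooth Newton method, $L^1$ data fitting, impulsive noise, convergence rate, singular values, lower complexity bound

**AMS subject classifications.** 49M15, 65J20, 65N21, 65Y20

## 1. Introduction

We consider the identification of a parameter $u$ from the equation

$$S(u)=y^\delta ,$$

where $S$ maps a closed convex subset $U$ of a real Hilbert space $X$ into $L^2(D)$, the set $D$ has finite measure $|D|$, and the data $y^\delta$ contain outliers. A robust reconstruction is obtained from

$$\min_{u\in U}\ J(u):=\int_D|S(u)-y^\delta|_\beta\,dx+\frac\alpha2\|u-u_0\|^2 .\tag{P}$$

Here $\alpha,\beta>0$, $u_0\in X$, and $|t|_\beta$ equals $t^2/(2\beta)$ for $|t|\le\beta$ and $|t|-\beta/2$ otherwise.

Clason and Jin [4] proposed a semismooth Newton (SSN) method for (P). Their main result [4, Thm. 3.4] states that the iterates converge locally superlinearly to an interior solution $u_\beta$ satisfying a second-order condition. In other words, the quotients

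$$q_k=\|u^{k+1}-u_\beta\|\,/\,\|u^k-u_\beta\|$$

tend to zero. It does not say how fast.

The general theory of SSN methods in function spaces [6, 15, 17] gives the same conclusion. The rates in [15, 17] depend on the measure of the set where the solution is close to a kink of the nonsmooth function. The mesh independence theorem of [7] uses strict complementarity. More recent globalized methods [1, 2, 11] combine global convergence with asymptotic superlinear convergence, and a stochastic method has been applied to the Huber loss in [5]. We are not aware of an explicit superlinear rate for (P) that is free of assumptions on the residual.

We prove such a rate. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $S'(u_\beta)$, and let $\gamma$ be the constant in the second-order condition. For starting points near $u_\beta$, Theorem 3.2 gives

$$\sum_{k<n}q_k\le\frac5{\gamma\beta}\sum_{j\le n}\sigma_j^2,\qquad \|u^n-u_\beta\|\le\Big(\frac5{\gamma\beta n}\sum_{j\le n}\sigma_j^2\Big)^n\|u^0-u_\beta\| .$$

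We add one hypothesis to those of [4], namely Lipschitz continuity of $S''$, which holds in the three model problems considered there. We weaken the second-order condition, and we need neither an interior solution nor an embedding into $L^q$ with $q>2$. The neighborhood in this result depends on the data. Under the second-order condition of [4], a line search removes this dependence (Theorem 3.5). Lower bounds are proved for the SSN method itself (Theorem 4.1) and for all deterministic methods that use linear systems of the same type (Theorem 4.2).

The bound has the form of Winther's estimate for conjugate gradients applied to a compact perturbation of the identity [18]. Like his proof, ours ends with the inequality of arithmetic and geometric means. Related rates are known for quasi-Newton methods on smooth problems [13] and for the scalar Newton method in fractional programming [12]. Our main tool is a decomposition of $D$ according to the last iteration at which a point is misclassified. The bound for general methods adapts the resisting oracle technique of [10].

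The paper is organized as follows. Sections 1.1 and 1.2 describe the model problems and the admissible data. Section 2 states the optimality system and estimates the linearization error. Section 3 proves the convergence rates, and section 4 gives the lower bounds.

### 1.1. Model problems

The following examples are those of [4], with the admissible sets closed in $X$. In each case $\Omega$ is a bounded Lipschitz domain, $f$ is square integrable, and $c\in(0,1)$.

*Inverse potential problem.* Let $\Omega$ have dimension at most three, and let $D=\Omega$, $X=L^2(\Omega)$, $U=\{u\ge c\}$. Then $S(u)=y$ solves $-\Delta y+uy=f$ with $\partial_ny=0$.

*Inverse Robin coefficient problem.* Let $\Omega\subset\mathbb R^2$, with boundary divided into parts $\Gamma_i$ and $\Gamma_c$ of positive length. Let $D=\Gamma_c$, $X=L^2(\Gamma_i)$, $U=\{u\ge c\}$. Then $S(u)=y|_{\Gamma_c}$, where $y$ is harmonic, $\partial_ny=f$ on $\Gamma_c$, and $\partial_ny+uy=0$ on $\Gamma_i$.

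*Inverse diffusion coefficient problem.* Let $\Omega\subset\mathbb R^2$ be smooth, and let $D=\Omega$, $X=H^1(\Omega)$, $U=\{c\le u\le1/c\}$. Then $S(u)=y\in H_0^1(\Omega)$ solves $-\nabla\cdot(u\nabla y)=f$.

Appendix A shows that all three have the following properties.

**(A1)** For $u\in U$ there are a linear map $S'(u):X\to L^2(D)$ and a symmetric bilinear map $S''(u):X\times X\to L^2(D)$ that give the derivatives of $S$ and $S'$ along segments in $U$. For some $0\le\ell\le L$ and all $u,v\in U$,

$$\|S'(u)\|\le L,\qquad\|S''(u)\|\le\ell,\qquad\|S''(u)-S''(v)\|\le\ell\|u-v\| .$$

**(A2)** $S'(u)$ is compact for $u\in U$.

**(A3)** $\|S'(u)h\|_{L^\infty}\le L_\infty\|h\|$ for $u\in U$ and $h\in X$.

We assume (A1) and (A2) throughout, and (A3) only where stated. The case $\ell=0$ is that of an affine operator. Derivatives are taken along segments because the three sets $U$ have empty interior in $X$.

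If (A3) holds and $h_1,\dots,h_n$ are orthonormal, then $\sum_i|S'(u)h_i|^2\le L_\infty^2$ almost everywhere. This follows by applying (A3) to a countable dense set of unit vectors in their span. Hence $S'(u)$ is a Hilbert–Schmidt operator, with

$$\sum_j\sigma_j(S'(u))^2\le L_\infty^2|D| .\tag{1.1}$$

Moreover, $(S'(u)h)(x)=\langle\kappa(x),h\rangle$ for a bounded, strongly measurable kernel $\kappa:D\to X$.

### 1.2. Noise model

The data may be any element of $L^2(D)$. Thus the number, position and size of the outliers are arbitrary, and other noise may be present as well. In particular, the residual may equal or accumulate at the thresholds $\pm\beta$ on sets of positive measure.

## 2. Smoothed L¹ fitting

Unmarked norms and inner products are those of $X$ or $L^2(D)$, and we identify $X$ with its dual. The symbol $\chi_E$ denotes the indicator function of $E$ and also multiplication by it. In sections 2 and 3, generic constants $C,c>0$ depend only on $\alpha,\beta,\gamma,L,|D|$ unless stated otherwise.

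### 2.1. Optimality system

The derivative of $|\cdot|_\beta$ is $\psi(t)=\max(-1,\min(1,t/\beta))$. It is affine on each of the intervals

$$(-\infty,-\beta),\qquad[-\beta,\beta],\qquad(\beta,\infty),$$

which we call *branches*. As in [4], we set $\psi'=\beta^{-1}\chi_{[-\beta,\beta]}$. With $r(u)=S(u)-y^\delta$, the gradient of $J$ and its Newton derivative are

$$F(u)=\alpha(u-u_0)+S'(u)^*\psi(r(u)),$$

$$\langle H(u)h,h'\rangle=\alpha\langle h,h'\rangle+\langle\psi(r(u)),S''(u)(h,h')\rangle+\langle\psi'(r(u))S'(u)h,S'(u)h'\rangle .$$

The number $\Lambda=\alpha+L|D|^{1/2}+L^2/\beta$ bounds both $\|H(u)\|$ and the Lipschitz constant of $F$.

Let $u_\beta\in U$ be a stationary point, that is,

$$\langle F(u_\beta),v-u_\beta\rangle\ge0\qquad\text{for all }v\in U.\tag{2.1}$$

Write $r_\beta=r(u_\beta)$, $p_\beta=\psi(r_\beta)$ and $K=S'(u_\beta)$. Let $\sigma_j$ be the singular values of $K$, continued by zero if the rank is finite, and put

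$$\Sigma_n=\sigma_1^2+\dots+\sigma_n^2 .$$

By (A2), $\Sigma_n/n\to0$.

The second-order condition [4, (3.6)] requires that, for some $\gamma>0$ and all $h\in X$,

$$\alpha\|h\|^2+\langle p_\beta,S''(u_\beta)(h,h)\rangle\ge\gamma\|h\|^2 .\tag{2.2}$$

For full Newton steps we need only the weaker condition

$$\alpha\|h\|^2+\langle p_\beta,S''(u_\beta)(h,h)\rangle+\beta^{-1}\|\chi_{\{|r_\beta|<\beta\}}Kh\|^2\ge\gamma\|h\|^2 .\tag{2.3}$$

### 2.2. Linearization error

For $u,v\in U$ define the quadratic model and its error by

$$Q_u(v)=\langle F(u),v-u\rangle+\tfrac12\langle H(u)(v-u),v-u\rangle,\qquad G_u(v)=J(v)-J(u)-Q_u(v).$$

The gradient of $G_u$ has Lipschitz constant $2\Lambda$ and vanishes at $u$. Its value at $u_\beta$ is

$$R(u)=F(u_\beta)-F(u)+H(u)(u-u_\beta).$$

Let $d_u(x)$ be the distance from $r_\beta(x)$ to the branch containing $r(u)(x)$. Put

$$z_u=S(u)-S(u_\beta),\qquad\zeta_u=p_\beta-\psi(r(u))+\psi'(r(u))z_u .$$

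**Lemma 2.1.** *Let $u\in U$ and $e=\|u-u_\beta\|$. Then $\beta|\zeta_u|\le d_u\le|z_u|$ almost everywhere, and*

$$\|R(u)-K^*\zeta_u\|\le C\ell e^2,\qquad G_u(u_\beta)\le\frac1{2\beta}\|d_u\|^2+C\ell e^3 .\tag{2.4}$$

*Moreover, for all $h\in X$,*

$$\langle H(u)h,h\rangle\ge(\alpha-C\ell e)\|h\|^2+\langle p_\beta,S''(u_\beta)(h,h)\rangle+\beta^{-1}\|\chi_{\{|r(u)|\le\beta\}}Kh\|^2 .\tag{2.5}$$

*Proof.* For fixed $r\in\mathbb R$, the function $s\mapsto\psi(s)-\psi(r)-\psi'(r)(s-r)$ has Lipschitz constant $1/\beta$ and vanishes on the branch containing $r$. This gives $\beta|\zeta_u|\le d_u$, and $d_u\le|z_u|$ holds by definition. Integrating the same function from $r=r(u)$ to $r_\beta$ gives

$$|r_\beta|_\beta-|r|_\beta\le-\psi(r)z_u+\tfrac12\psi'(r)z_u^2+d_u^2/(2\beta).\tag{2.6}$$

Let $w=u-u_\beta$. By (A1) we have $\|z_u\|\le Le$ and $\|S'(u)-K\|\le\ell e$. By Taylor's formula, each of

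$$z_u-Kw,\qquad z_u-S'(u)w,\qquad K-S'(u)+S''(u)(w,\cdot)$$

has norm at most $\ell e^2$, and $z_u-S'(u)w+\frac12S''(u)(w,w)$ has norm at most $\ell e^3$.

The first estimate in (2.4) now follows from

$$R(u)=K^*(p_\beta-\psi(r))+\big(K-S'(u)+S''(u)(w,\cdot)\big)^*\psi(r)+S'(u)^*\psi'(r)S'(u)w .$$

The second follows by integrating (2.6) and inserting the expansions of $z_u$ at $u$. For (2.5), replace $\psi(r)$, $S''(u)$ and $S'(u)$ in $H(u)$ by their values at $u_\beta$, using $\|\psi(r)-p_\beta\|\le Le/\beta$. ∎

The bound $d_u(x)$ depends on $u$ only through the branch containing $r(u)(x)$. It is therefore controlled by the error of any later iterate that uses the same branch at $x$. The next result exploits this.

**Proposition 2.2.** *Let $(u^k)_{k\ge0}\subset U$ and $e_k=\|u^k-u_\beta\|$. Suppose that, for some $C_0\ge1$ and $\vartheta\in(0,1)$,*

$$e_j\le C_0\vartheta^{j-k}e_k\qquad\text{for all }j\ge k\ge0.\tag{2.7}$$

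*Then there are numbers $0\le s_j\le\|\chi_{\{d_{u^j}>0\}}K\|$ such that*

$$\sum_{j\in I}s_j^2\le2\Sigma_n\qquad\text{for every set }I\text{ of }n\text{ indices},\tag{2.8}$$

*and, for all $k$,*

$$\|d_{u^k}\|\le\sum_{j\ge k}s_je_j+C\ell e_k^2,\qquad\|R(u^k)\|\le\frac1\beta\sum_{j\ge k}s_j^2e_j+C\ell e_k^2 .\tag{2.9}$$

*Here $C$ may also depend on $C_0$ and $\vartheta$.*

*Proof.* Abbreviate $d_j=d_{u^j}$, $z_j=z_{u^j}$ and $\zeta_j=\zeta_{u^j}$. Since $\sum_j\|z_j\|^2<\infty$, we have $r(u^j)(x)\to r_\beta(x)$ for almost every $x$. For such $x$, call a branch *wrong* if it has positive distance from $r_\beta(x)$. There are at most two wrong branches, and the sequence $r(u^j)(x)$ visits each of them only finitely often.

Let $E_j$ be the measurable set of those $x$ for which $r(u^j)(x)$ lies in a wrong branch that is never visited again. Then $E_j\subset\{d_j>0\}$ and $\sum_j\chi_{E_j}\le2$. Put $s_j=\|\chi_{E_j}K\|$.

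If $d_k(x)>0$, the branch containing $r(u^k)(x)$ is wrong. Let $j\ge k$ be the index of its last visit. Then $x\in E_j$ and $d_k(x)=d_j(x)\le|z_j(x)|$. Hence

$$\beta|\zeta_k|\le d_k\le\sum_{j\ge k}\chi_{E_j}|z_j| .$$

We have $\|\chi_{E_j}z_j\|\le s_je_j+\ell e_j^2$ and $\sum_{j\ge k}e_j^2\le Ce_k^2$, which gives the first estimate in (2.9). For $\|h\|\le1$ we also obtain

$$\beta|\langle\zeta_k,Kh\rangle|\le\sum_{j\ge k}\|\chi_{E_j}z_j\|\,\|\chi_{E_j}Kh\|\le\sum_{j\ge k}s_j^2e_j+C\ell e_k^2 .$$

Together with (2.4), this gives the second.

It remains to prove (2.8), for which we use the argument behind Ky Fan's maximum principle [3]. We may omit indices with $s_j=0$. For the others, compactness provides unit vectors $f_j$ supported in $E_j$ with $\|K^*f_j\|=s_j$. Let $w_i$ be the left singular vectors of $K$ and put $c_i=\sum_{j\in I}\langle f_j,w_i\rangle^2$. Then

$$c_i\le\sum_j\|\chi_{E_j}w_i\|^2\le2,\qquad\sum_ic_i\le n .$$

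Since the $\sigma_i$ are nonincreasing, $\sum_{j\in I}s_j^2=\sum_ic_i\sigma_i^2\le2\Sigma_n$. ∎

## 3. Convergence rates of the SSN method

### 3.1. Full steps

If $H(u)$ is coercive, let $N(u)$ be the unique minimizer of $Q_u$ over $U$. The SSN method is

$$u^{k+1}=N(u^k).\tag{3.1}$$

Whenever $u^k-H(u^k)^{-1}F(u^k)$ belongs to $U$, it equals $N(u^k)$. In particular, near an interior solution, (3.1) is exactly the iteration [4, (3.5)]. In general the constraint is retained in the step, as in the Josephy–Newton method [8].

We write $e_k=\|u^k-u_\beta\|$ and $q_k=e_{k+1}/e_k$, with $q_k=0$ if $e_k=0$. Let $\gamma'=3\gamma/4$. The following estimate is standard.

**Lemma 3.1.** *If $H(u)\ge\gamma'I$, then $g=N(u)-u_\beta$ satisfies*

$$\gamma'\|g\|\le\|R(u)\|,\qquad0\le\langle F(u_\beta),g\rangle\le\|R(u)\|\,\|g\| .$$

*Proof.* The gradient of $Q_u$ at $N(u)$ equals $F(u_\beta)-R(u)+H(u)g$. Optimality of $N(u)$ therefore gives

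$$\langle F(u_\beta),g\rangle+\langle H(u)g,g\rangle\le\langle R(u),g\rangle .$$

The first term is nonnegative by (2.1), and the second is at least $\gamma'\|g\|^2$. ∎

**Theorem 3.2.** *Assume* (A1) *and* (A2). *Let $u_\beta$ satisfy* (2.1) *and* (2.3), *with $K\ne0$. If $u^0\in U$ is sufficiently close to $u_\beta$, the iteration* (3.1) *is well defined and converges superlinearly to $u_\beta$. Moreover,*

$$\sum_{k\in I}q_k\le\frac5{\gamma\beta}\Sigma_n\qquad\text{for every set }I\text{ of }n\text{ indices},\tag{3.2}$$

*and*

$$e_n\le\Big(\frac{5\Sigma_n}{\gamma\beta n}\Big)^ne_0\qquad\text{for all }n\ge1.\tag{3.3}$$

*If $\sum_j\sigma_j^{2p}<\infty$ for some $p\in[1,\infty)$, then $\sum_kq_k^p<\infty$ and $e_n^{1/n}=o(n^{-1/p})$.*

*Proof.* Let $\underline d(x)>0$ be the smallest positive distance from $r_\beta(x)$ to a branch. If $d_u(x)>0$, then $|z_u(x)|\ge\underline d(x)$. Thus, for every $\varepsilon>0$,

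$$|\{d_u>0\}|\le|\{\underline d<\varepsilon\}|+\varepsilon^{-2}\|z_u\|^2 .$$

It follows that $|\{d_u>0\}|\to0$ as $u\to u_\beta$. The image of the unit ball under $K$ is relatively compact, hence uniformly square integrable. Therefore

$$\omega(u):=\beta^{-1}\|\chi_{\{d_u>0\}}K\|^2\to0\qquad\text{as }u\to u_\beta .$$

We have $\{|r_\beta|<\beta\}\subset\{|r(u)|\le\beta\}\cup\{d_u>0\}$ and $\beta|\zeta_u|\le\chi_{\{d_u>0\}}|z_u|$. With $e=\|u-u_\beta\|$, Lemma 2.1 and (2.3) give

$$H(u)\ge(\gamma-\omega(u)-C\ell e)I,\qquad\|R(u)\|\le(\omega(u)+C\ell e)e .$$

Choose a ball about $u_\beta$ on which $\omega(u)\le\gamma/8$ and $C\ell e\le\gamma/8$. By Lemma 3.1, the iteration started in this ball is well defined, with $q_k\le1/2$ and $q_k\to0$.

Proposition 2.2 now applies with $C_0=1$ and $\vartheta=1/2$, and $s_j^2/\beta\le\gamma/8$ for all $j$. Since $\sum_{j>k}e_j\le2e_{k+1}$,

$$\tfrac34\gamma e_{k+1}\le\beta^{-1}s_k^2e_k+\tfrac14\gamma e_{k+1}+C\ell e_k^2 .$$

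Consequently

$$q_k\le\frac2{\gamma\beta}s_k^2+C\ell e_k .\tag{3.4}$$

By (2.8), the sum in (3.2) is at most $4\Sigma_n/(\gamma\beta)+2C\ell e_0$. This proves (3.2) once $2C\ell e_0\le\sigma_1^2/(\gamma\beta)$. The inequality of arithmetic and geometric means gives (3.3).

Inequality (3.2) says that $(q_k)$ is weakly majorized by $(5\sigma_j^2/(\gamma\beta))$. Weak majorization is preserved by increasing convex functions [3, Sect. II.3], so

$$\sum_kq_k^p\le\Big(\frac5{\gamma\beta}\Big)^p\sum_j\sigma_j^{2p}.$$

For $n>m$ we have $e_n\le e_m\big(\frac1{n-m}\sum_{k\ge m}q_k^p\big)^{(n-m)/p}$. Hence $\limsup_nn^{1/p}e_n^{1/n}\le(\sum_{k\ge m}q_k^p)^{1/p}$, and the last claim follows as $m\to\infty$. ∎

*Remark 3.3.* If $K=0$, then (3.4) gives quadratic convergence. If $S''$ is merely bounded and continuous, the first part of the proof still gives superlinear convergence, with $C\ell e$ replaced by $o(1)$. The Lipschitz condition is needed only for the rate.

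### 3.2. Line search

The ball in Theorem 3.2 depends on the data through $\underline d$. We now show that Armijo's rule removes this dependence.

**Algorithm 1.** Given $u^0\in U$, repeat the following for $k=0,1,\dots$

1. Compute $\delta u^k=N(u^k)-u^k$ and $\pi_k=-\langle F(u^k),\delta u^k\rangle$.
2. Find the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $J(u^k+t_k\delta u^k)\le J(u^k)-t_k\pi_k/4$.
3. Set $u^{k+1}=u^k+t_k\delta u^k$.

We first establish linear convergence by the usual descent argument.

**Lemma 3.4.** *Let* (2.1) *and* (2.2) *hold. There are $c>0$, $C_0\ge1$ and $\vartheta\in(0,1)$, depending only on $\alpha,\beta,\gamma,L,|D|$, with the following property. If $\ell e_0\le c$, then Algorithm 1 is well defined, $H(u^k)\ge\gamma'I$ for all $k$, and* (2.7) *holds.*

*Proof.* Let $B=\{u\in U:\ell\|u-u_\beta\|\le c_1\}$. For small $c_1$, (2.5) gives $H(u)\ge\gamma'I$ on $B$. For $u,v\in B$ and $h=u-v$,

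$$\begin{aligned}\langle F(u)-F(v),h\rangle={}&\alpha\|h\|^2+\langle\psi(r(u)),(S'(u)-S'(v))h\rangle\\&+\langle\psi(r(u))-\psi(r(v)),S'(v)h\rangle .\end{aligned}$$

The second term differs from $\langle p_\beta,S''(u_\beta)(h,h)\rangle$ by at most $Cc_1\|h\|^2$. Replacing $S'(v)h$ by $r(u)-r(v)$ changes the third term by at most $Cc_1\|h\|^2$ and makes it nonnegative. Thus, for small $c_1$, $J$ is strongly convex on $B$ with modulus $\gamma'$.

Suppose that $u^k\in B$, and put $\Delta_k=J(u^k)-J(u_\beta)$ and $\mu=\gamma'/\Lambda\le1$. Then

$$\tfrac{\gamma'}2e_k^2\le\Delta_k\le\langle F(u^k),u^k-u_\beta\rangle-\tfrac{\gamma'}2e_k^2 .\tag{3.5}$$

Optimality of $N(u^k)$ gives $\pi_k\ge\langle H(u^k)\delta u^k,\delta u^k\rangle$, and hence

$$\pi_k\ge\gamma'\|\delta u^k\|^2,\qquad-\pi_k\le Q_{u^k}(N(u^k))\le-\pi_k/2 .\tag{3.6}$$

In particular,

$$t_k=1\quad\text{whenever}\quad G_{u^k}(N(u^k))\le\pi_k/4 .\tag{3.7}$$

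By (3.5), $Q_{u^k}(u^k+\mu(u_\beta-u^k))\le-\mu\Delta_k$, so $\pi_k\ge\mu\Delta_k$. By (3.6) and the Lipschitz continuity of $F$, every $t\le\mu$ passes the test in step 2. Therefore $t_k\ge\mu/2$ and

$$\Delta_{k+1}\le\vartheta^2\Delta_k,\qquad\vartheta^2=1-\mu^2/8 .$$

Since $\|R(u^k)\|\le2\Lambda e_k$, Lemma 3.1 gives $\|\delta u^k\|+e_{k+1}\le Ce_k$. We claim that also

$$\Delta_{k+1}\le Ce_k^2 .\tag{3.8}$$

If $t_k=1$, this follows from $\Delta_{k+1}\le\langle F(u_\beta),u^{k+1}-u_\beta\rangle+\Lambda e_{k+1}^2/2$ and Lemma 3.1. If $t_k<1$, then (3.7) gives $\mu\Delta_k\le\pi_k<4\Lambda\|\delta u^k\|^2$, which again implies (3.8).

As long as the iterates stay in $B$, we obtain

$$\tfrac{\gamma'}2e_j^2\le C\vartheta^{2(j-k-1)}e_k^2\qquad\text{for }j>k .$$

In particular, $e_{j+1}\le Ce_j\le C'e_0$. If $\ell e_0$ is small enough, induction shows that all iterates stay in $B$, and (2.7) follows. ∎

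**Theorem 3.5.** *Assume* (A1) *and* (A2), *and let $u_\beta$ satisfy* (2.1) *and* (2.2). *Let $(\tau_n)$ be a positive nondecreasing sequence with $\Sigma_n\le\tau_n$ and $\tau_n/n\to0$. There are $\rho>0$ and $n_0$, depending only on $\alpha,\beta,\gamma,L,|D|$ and $(\tau_n)$, such that for $\ell e_0\le\rho$ the iterates of Algorithm 1 satisfy*

$$e_n\le\Big(\frac{5\tau_n}{\gamma\beta n}\Big)^ne_0\qquad\text{for all }n\ge n_0 .$$

*If $S$ is affine, this holds with $\gamma=\alpha$ for all data and all $u^0\in U$.*

*Proof.* We may assume that no $e_k$ vanishes. For small $\rho$, Lemma 3.4 and Proposition 2.2 apply. Put

$$\eta_k=\ell e_k+\sum_{j\ge k}\vartheta^{j-k}s_j^2 .$$

Suppose that $\eta_k\le1$. By (2.7), (2.9) and the Cauchy–Schwarz inequality,

$$\|R(u^k)\|\le C\eta_ke_k,\qquad\|d_{u^k}\|^2\le C\eta_ke_k^2 .$$

Thus $g=N(u^k)-u_\beta$ satisfies $\|g\|\le C\eta_ke_k$, and (2.4) gives

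$$G_{u^k}(N(u^k))\le G_{u^k}(u_\beta)+\|R(u^k)\|\,\|g\|+\Lambda\|g\|^2\le C\eta_ke_k^2 .$$

Call $k$ *good* if $\eta_k\le\eta$, where $\eta>0$ is a sufficiently small constant. For good $k$ we have $\|\delta u^k\|\ge e_k/2$, so $\pi_k\ge\gamma'e_k^2/4$. By (3.7), the full step is accepted.

Now use (2.7) to compare $e_j$ with $e_{k+1}$ in the terms $j>k$ of (2.9). This yields

$$\gamma'e_{k+1}\le\beta^{-1}s_k^2e_k+C\eta e_{k+1}+C\ell e_k^2 .$$

If $C\eta\le\gamma/4$, then (3.4) holds for every good $k$. We may therefore decrease $\rho$, depending on $\tau_1$, so that for all $n$,

$$\sum_{k<n,\ k\text{ good}}q_k\le A_n:=\frac{9\tau_n}{2\gamma\beta}.$$

Let $b$ be the number of indices $k<n$ that are not good. For $\rho\le\tau_1$, (2.8) gives

$$\eta b\le\sum_{k<n}\eta_k\le C\ell e_0+\sum_{i\ge0}\vartheta^i\sum_{k<n}s_{k+i}^2\le C\tau_n .$$

For these indices we use $q_k\le C_0$. When $n$ is large, $b<n$ and $A_n\le n$, and hence

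$$\frac{e_n}{e_0}\le C_0^b\Big(\frac{A_n}{n-b}\Big)^{n-b}\le\Big(\frac{A_n}n\Big)^n\Big(\frac{3C_0n}{A_n}\Big)^b .$$

Here we used $(n/(n-b))^{n-b}\le3^b$. Since $b/n\le CA_n/n\to0$, the $n$th root of the last factor tends to one. It is at most $10/9$ for $n\ge n_0$, with $n_0$ as stated. For affine $S$, take $\ell=0$ and note that (2.2) holds with $\gamma=\alpha$. ∎

Inserting (1.1) into both theorems gives the following result.

**Corollary 3.6.** *Let $u_\beta$ be a stationary point of one of the model problems in section 1.1.*

(i) *Under* (2.3), *the iteration* (3.1) *started sufficiently close to $u_\beta$ satisfies $\sum_kq_k<\infty$ and $e_n^{1/n}=o(1/n)$.*

(ii) *Under* (2.2), *Algorithm 1 satisfies*

$$e_n\le\Big(\frac{5L_\infty^2|D|}{\gamma\beta n}\Big)^ne_0\qquad\text{for }e_0\le\rho,\ n\ge n_0,$$

*where $\rho$ and $n_0$ depend only on the model problem and on $\alpha,\beta,\gamma$.*

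*Remark 3.7.* The measure on $D$ may be discrete and $X$ may be finite dimensional. Theorem 3.5 therefore applies to any family of discretizations that satisfies (A1), (A3) and (2.2) with common constants. From a common neighborhood, the error is reduced by a factor $\varepsilon$ in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps, uniformly in the mesh and without strict complementarity.

## 4. Worst-case examples

In this section the measure on $D$ is nonzero and nonatomic.

### 4.1. Slow convergence for a given operator

We first show that summability of the quotients cannot be improved. The examples use impulsive noise supported on an arbitrarily small set.

**Theorem 4.1.** *Assume* (A1) *and* (A3). *Let $u_\beta$ be any interior point of $U$ with $K=S'(u_\beta)\ne0$, let $\alpha,\beta>0$, and let $(a_k)$ be a summable sequence of nonnegative numbers. Then there are data $y^\delta$, equal to $S(u_\beta)$ outside a set of arbitrarily small measure, and points $u_0,u^0$ arbitrarily close to $u_\beta$, such that:*

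(i) *$F(u_\beta)=0$, and* (2.2) *holds with $\gamma=\alpha/2$;*

(ii) *the iterates* (3.1) *converge to $u_\beta$, and $q_k\ge a_k$ for all large $k$.*

*Proof.* Let $\kappa$ be the kernel of $K$, and let $\kappa_0\ne0$ belong to its essential range. Put

$$H_0=\alpha I+\beta^{-1}K^*K,\qquad\nu=\langle H_0^{-1}\kappa_0,\kappa_0\rangle,\qquad v=\nu^{-1}H_0^{-1}\kappa_0 .$$

Then $\langle\kappa_0,v\rangle=1$. Let $\varepsilon>0$ be small. Constants in this proof are independent of $\varepsilon$ and of the iteration index.

The set $D_\varepsilon=\{\|\kappa-\kappa_0\|\le\varepsilon\}$ has positive measure. Choose $0<\varepsilon'\le\min(\varepsilon,\nu|D_\varepsilon|/\beta)$. Next choose $j_0$ so large that the numbers

$$m_j=\varepsilon'2^{-j-2}+4a_j\chi_{\{j\ge j_0\}},\qquad j\ge0,$$

have sum at most $\varepsilon'$. Take disjoint sets $A_j\subset D_\varepsilon$ with $|A_j|=\beta m_j/\nu$, and let $A$ be their union. Define $\theta_0=\varepsilon\varepsilon'$ and $\theta_{j+1}=m_j\theta_j/2$. Then

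$$\theta_{j+1}\le\varepsilon\theta_j/2,\qquad\theta_j^2\le8\varepsilon\theta_{j+1}.\tag{4.1}$$

Set

$$y^\delta=S(u_\beta)-\sum_j(\beta+\theta_j/2)\chi_{A_j},\qquad u_0=u_\beta+\alpha^{-1}K^*\chi_A,\qquad u^0=u_\beta-\theta_0v .$$

Then $p_\beta=\chi_A$ and $|A|\le C\varepsilon$, which proves (i) for small $\varepsilon$.

We show by induction that

$$u^k-u_\beta=-\theta_k(v+w_k),\qquad\|w_k\|\le\frac1{4\|\kappa_0\|}.\tag{4.2}$$

This holds for $k=0$. Assume it for some $k$. For small $\varepsilon$ it implies $|K(u^k-u_\beta)+\theta_k|\le0.3\,\theta_k$ on $A$. By Chebyshev's inequality, the set

$$Z=\{|z_{u^k}-K(u^k-u_\beta)|>0.1\,\theta_k\}$$

has measure at most $C\theta_k^2$. On $A\setminus Z$ we have $-1.4\,\theta_k\le z_{u^k}\le-0.6\,\theta_k$. On $D\setminus(A\cup Z)$, (A3) gives $|r(u^k)|\le C\theta_k$.

Thus, outside $Z$, the residual $r(u^k)$ exceeds $\beta$ on the sets $A_j$ with $j<k$, and it lies in $[-\beta,\beta]$ everywhere else. Outside $Z$, the function $\zeta_{u^k}$ therefore equals

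$$\zeta^*=-\sum_{j\ge k}\frac{\theta_j}{2\beta}\chi_{A_j}.$$

Both $\zeta_{u^k}$ and $\zeta^*$ have $L^2$ norm at most $C\theta_k$, so $\|\zeta_{u^k}-\zeta^*\|_{L^1}\le C\theta_k^2$. The kernel $\kappa$ is bounded, so (2.4) and (4.1) yield

$$R(u^k)=K^*\zeta^*+O(\theta_k^2)=-\nu^{-1}\theta_{k+1}\big(\kappa_0+O(\varepsilon)\big).$$

Furthermore, $\|\psi(r(u^k))\|\le C\varepsilon^{1/2}$ and $\{|r(u^k)|>\beta\}\subset A\cup Z$. Hence $H(u^k)=H_0+O(\varepsilon^{1/2})$.

The unconstrained Newton point $u_\beta+H(u^k)^{-1}R(u^k)$ lies in $U$ for small $\varepsilon$, because $u_\beta$ is interior. It satisfies (4.2) for $k+1$, with $w_{k+1}=O(\varepsilon^{1/2})$. This completes the induction.

Since $\|v\|\ge1/\|\kappa_0\|$, (4.2) gives $q_k\ge\frac35\theta_{k+1}/\theta_k\ge m_k/4$, which proves (ii). ∎

For the potential and Robin problems, $S$ extends to a ball in $X$ about any admissible parameter (Appendix A). With this ball as $U$, Theorem 4.1 applies to the unconstrained iteration of [4] whenever $K\ne0$.

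### 4.2. A lower bound for all methods

Let $X$ be infinite dimensional, $U=X$, and $S=K$ linear. Then (P) has a unique minimizer $u_\beta$. A *weighted solve* takes a weight $0\le w\in L^\infty(D)$, a function $g\in L^2(D)$ and a vector $h\in X$. It returns

$$u=(\alpha I+K^*wK)^{-1}(h+K^*g)\qquad\text{and}\qquad Ku .$$

By a *method* we mean a deterministic procedure that knows $\alpha,\beta,y^\delta,u_0$ and accesses $K$ only through adaptively chosen weighted solves. After $n$ solves it outputs an approximation $\hat u^n$. All other computations are unrestricted.

A Newton step from $u$ is the weighted solve with $w=\psi'(r(u))$, $g=wKu-\psi(r(u))$ and $h=\alpha u_0$. The line search needs no further solve. Thus Algorithm 1 with $u^0=0$ uses one solve per step. Reweighted least squares, continuation in $\beta$, and minimization over the span of earlier solutions are also methods in this sense.

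**Theorem 4.2.** *Let $(\bar\sigma_j)_{j\ge1}$ be a nonincreasing null sequence, and let $\alpha,\beta>0$. For every method there are an operator $K$ with singular values $\sigma_j\le\bar\sigma_j$ and a vector $u_0$ such that, for $y^\delta\equiv-\beta$, we have $u_\beta\ne0$ and*

$$\|\hat u^n-u_\beta\|\ge\frac12\,\|u_\beta\|\prod_{j=2}^{n+1}\frac{\bar\sigma_j^2}{8\alpha\beta+6\bar\sigma_j^2}\qquad\text{for all }n\ge1.\tag{4.3}$$

*Proof. Step 1: a family of operators.* Partition $D$ into sets $A_j$, $j\ge1$, of measure $3m_j=2^{-j}|D|$. Put

$$\lambda_j=\frac{\bar\sigma_{j+1}^2}{8\alpha\beta},\qquad c_j=(\alpha\beta\lambda_j/m_j)^{1/2}.$$

Suppose that each $A_j$ is divided into three parts of measure $m_j$. Let $a_j$ and $b_j$ take the values $c_j(1,-2,1)$ and $c_j(-1,0,1)$ on these parts and vanish elsewhere. Set $a_0=0$. For an orthonormal sequence $(v_j)_{j\ge0}$ in $X$, define

$$Kv_j=a_j+b_{j+1},$$

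and let $K$ vanish on the orthogonal complement. The functions $Kv_j$ are mutually orthogonal, and

$$\|Kv_j\|^2\le\tfrac34\bar\sigma_{j+1}^2+\tfrac14\bar\sigma_{j+2}^2\le\bar\sigma_{j+1}^2 .$$

Hence $\sigma_j\le\bar\sigma_j$ for all $j$.

*Step 2: the minimizer.* The equations

$$\xi_j=\frac{\lambda_j}{1+5\lambda_j+\lambda_{j+1}(1-\xi_{j+1})},\qquad j\ge1,$$

have a solution in $[0,1/5]^{\mathbb N}$. Indeed, since $\lambda_{j+1}\le\lambda_j$, the right-hand side is a contraction of this set in the supremum norm. The solution satisfies $\xi_j\ge\lambda_j/(1+6\lambda_j)$.

Put $x_j=\xi_jx_{j-1}$. Since $x_j\le5^{-j}x_0$ and $c_j=O(2^{j/2})$, we can fix $x_0>0$ such that $c_jx_{j-1}\le\beta$ for all $j$. Let

$$u_\beta=\sum_{j\ge0}x_jv_j,\qquad u_0=\big(x_0+\lambda_1(x_0-x_1)\big)v_0 .$$

On $A_j$, the function $Ku_\beta$ takes the values

$$c_j(x_j-x_{j-1}),\qquad-2c_jx_j,\qquad c_j(x_j+x_{j-1}).$$

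The first two lie in $[-\beta,0]$, and the third is nonnegative. Therefore $p_\beta=1+\beta^{-1}\min(Ku_\beta,0)$. For $j\ge1$ we obtain

$$\alpha^{-1}\langle F(u_\beta),v_j\rangle=x_j+\lambda_j(5x_j-x_{j-1})+\lambda_{j+1}(x_j-x_{j+1})=0 .$$

The component along $v_0$ vanishes by the choice of $u_0$. Thus $F(u_\beta)=0$, and $u_\beta$ is the minimizer. Moreover, $\|u_\beta\|\le2x_0$.

The numbers $x_j$ depend neither on the divisions of the sets $A_j$ nor on the vectors $v_j$. It remains to choose these so that $\hat u^n\perp v_n$ for all $n\ge1$. Then $\|\hat u^n-u_\beta\|\ge x_n$, which implies (4.3).

*Step 3: answering the queries.* Fix $v_0$, and with it $u_0$. Suppose that $v_0,\dots,v_{n-1}$ and the divisions of $A_1,\dots,A_{n-1}$ have been chosen, and that the method submits its $n$th query $(w_n,g_n,h_n)$.

Lyapunov's theorem states that the range of a finite nonatomic $\mathbb R^m$-valued measure is convex [14, Thm. 5.5]. Applying it twice, divide $A_n$ into three parts so that each of the functions

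$$1,\ w_1,\dots,w_n,\ g_1,\dots,g_n$$

has the same integral over all three parts. Then

$$\langle g_i,a_n\rangle=\langle g_i,b_n\rangle=\langle w_ia_n,b_n\rangle=0\qquad\text{for }i\le n.\tag{4.4}$$

Let $K_nv_j=a_j+b_{j+1}$ for $j<n$, and let $K_n$ vanish on the orthogonal complement of $v_0,\dots,v_{n-1}$. Answer the query with $K_n$ in place of $K$. The method then outputs $\hat u^n$. Choose a unit vector $v_n$ orthogonal to $v_0,\dots,v_{n-1}$, to $h_1,\dots,h_n$, and to $\hat u^n$. By induction, this defines $K$.

*Step 4: consistency.* Let $u$ be the vector returned in round $n$, so that

$$\alpha u=h_n+K_n^*(g_n-w_nK_nu).$$

It lies in the span of $h_n,v_0,\dots,v_{n-1}$, and is therefore orthogonal to every $v_j$ with $j\ge n$. Hence $Ku=K_nu$.

The function $K_nu$ is a multiple of $b_n$ on $A_n$ and vanishes on $A_j$ for $j>n$. By (4.4), $g_n-w_nK_nu$ is orthogonal to $Kv_j$ for every $j\ge n$. Thus $K^*$ and $K_n^*$ agree on this function. Every answer is therefore the correct weighted solve for $K$. ∎

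We can now determine the optimal rate on Schatten balls. Let $1\le p<\infty$ and $B>0$. Define $\mathcal E_n$ as the infimum over all methods of

$$\sup\ \|\hat u^n-u_\beta\|\,/\,\|u_\beta\| ,$$

where the supremum is over all $K$ with $\sum_j\sigma_j^{2p}\le B^{2p}$ and all $y^\delta,u_0$ with $u_\beta\ne0$.

**Corollary 4.3.** *For fixed $\alpha,\beta,B,p$ and all sufficiently large $n$,*

$$\Big(\frac{B^2}{9\alpha\beta\,n^{1/p}}\Big)^n\le\mathcal E_n\le\Big(\frac{5B^2}{\alpha\beta\,n^{1/p}}\Big)^n .$$

*Algorithm 1 with $u^0=0$ satisfies the upper bound.*

*Proof.* Hölder's inequality gives $\Sigma_n\le B^2n^{1-1/p}$. The upper bound is Theorem 3.5 with this majorant, $L=B$ and $\ell=0$. For the lower bound, apply Theorem 4.2 with $\bar\sigma_j^2=B^2(n+1)^{-1/p}$ for $j\le n+1$ and $\bar\sigma_j=0$ otherwise. The $n$th root of the resulting bound is asymptotic to $B^2/(8\alpha\beta n^{1/p})$. ∎

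*Remark 4.4.* If all $\bar\sigma_j$ are positive, each factor in (4.3) tends to $1/6$ as $\beta\to0$. For methods of this type, a superlinear bound that is uniform over such a class of operators and over all data therefore cannot also be uniform in $\beta$.

## 5. Conclusion

For fixed $\beta>0$, under (A1), (A2) and a second-order condition, the local speed of the SSN method is controlled by the singular values of the linearized forward operator, for all data. In the elliptic model problems the error quotients are summable. At interior points with nonzero derivative, no stronger decay holds for all data. With an Armijo search, the method is worst-case optimal on Schatten balls of linear operators, up to an absolute factor per step.

Two questions remain open here. When the squared singular values decay faster than $1/j$, the general lower bound (4.3) is smaller than the worst-case error of the full-step SSN method, so we do not claim optimality for a fixed differential equation. We also do not know whether (4.3) extends to randomized methods.

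## Appendix A. Verification of properties for model problems

Each state equation has the form $\mathcal A(u)y=f$, where $\mathcal A(u+h)=\mathcal A(u)+\mathcal B(h)$ with $\mathcal B$ linear. Put $T_u(h)=\mathcal A(u)^{-1}\mathcal B(h)$. The derivatives of the state along segments in $U$ are

$$y'(u)h=-T_u(h)y(u),\qquad y''(u)(h,h')=\big(T_u(h)T_u(h')+T_u(h')T_u(h)\big)y(u).$$

We also have $\mathcal A(v)^{-1}-\mathcal A(u)^{-1}=-T_v(v-u)\mathcal A(u)^{-1}$. Hence $y''(v)-y''(u)$ is a finite sum of products of three factors $T$ applied to a state, with one factor evaluated at $v-u$. Property (A1) thus follows from uniform bounds on products of at most three factors. Property (A2) follows from (A3) by (1.1).

### A.1. Potential and Robin problems

The operators $\mathcal A(u)$, $u\in U$, are uniformly coercive on $H^1(\Omega)$. The embedding into $L^4(\Omega)$, respectively the trace map into $L^4(\Gamma_i)$, gives

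$$\|\mathcal B(h)\|_{H^1\to(H^1)^*}\le C\|h\| .$$

This proves (A1).

By the weak maximum principle, $|\mathcal A(u)^{-1}g|\le\mathcal A(c)^{-1}|g|$ for $u\ge c$. Here $g$ is a volume source in the potential problem and a boundary source in the Robin problem. Stampacchia's estimate bounds the solution of a coercive problem of this type, and its trace, in $L^\infty$. In dimension $m$ it applies to volume sources in $L^r$ with $r>\max(1,m/2)$, and to boundary sources in $L^s$ with $s>m-1$ [16, Sect. 4.2]. In both problems the exponent two is admissible. Applying the estimate first to $f$ and then to $hy(u)$ gives (A3).

Thus $T_u(h)$ has norm at most $C\|h\|$ on both $H^1$ and $H^1\cap L^\infty$. A Neumann series extends $S$, together with (A1) and (A3), to a ball in $X$ about any $u\in U$.

### A.2. Diffusion coefficient problem

By Meyers' theorem [9], there is $q_0>2$ such that $\mathcal A(u)^{-1}:W^{-1,q}\to W_0^{1,q}$ is bounded uniformly for $u\in U$ and $2\le q\le q_0$. Fix $q_0>q_1>q_2>q_3>2$.

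In two dimensions, $H^1(\Omega)$ embeds into $L^s(\Omega)$ for every $s<\infty$. Hölder's inequality therefore gives

$$\|T_u(h)\|_{W_0^{1,q_i}\to W_0^{1,q_{i+1}}}\le C\|h\|_{H^1},\qquad i=0,1,2 .$$

Since $f\in L^2\subset W^{-1,q_0}$, the states are bounded in $W_0^{1,q_0}$, and (A1) follows. The embedding $W^{1,q_1}\subset L^\infty$ gives (A3).
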